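\documentclass[aps,onecolumn,notitlepage]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\noindent\emph{Proof. }}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}
\title{A universal frozen glass solution for multi-index matchings,\\
Latin squares and Steiner systems with Gumbel or Gaussian costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Martin, M\'ezard and Rivoire predicted that random matching with $d\ge3$
indices is replica symmetric until its entropy vanishes, and frozen from
then on. We prove that for Gumbel costs this scenario holds in closed form
and is universal. A regular $d$-uniform hypergraph with negligible
codegrees has this free energy curve if and only if its number of perfect
matchings is maximal to exponential order. Such hypergraphs include those
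of multi-index matchings, of Latin squares (the planar assignment problem)
and of Steiner systems with any fixed parameters. On them the solution also
holds for Gaussian costs and for logarithms of uniform costs. We obtain the
ground state energy, the law of the costs in the ground state and the
density of states, and we construct nearly optimal configurations with the
predicted overlap. For sums of exponential costs we prove one half of the
prediction: the cavity value is a lower bound on all these hypergraphs.
\end{abstract}

\maketitle

Random bipartite matching is the standard example of a cavity computation
that became a theorem. The solution of M\'ezard and Parisi~\cite{MP} was
proved by Aldous~\cite{Aldous}, and later extended to power-law costs and to
positive temperature~\cite{WS}. That problem has no glass phase. With
$d\ge3$ indices, Martin, M\'ezard and Rivoire~\cite{MMR} found that the
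replica symmetric (RS) entropy changes sign at a temperature $T_s>0$. They
conjectured that the RS solution is exact above $T_s$, and that below $T_s$
the system is frozen like the random energy model~\cite{Derrida}. For
uniform costs, the order of magnitude of the optimum was established
in~\cite{FKNP}. For Gaussian and related costs the first-order asymptotics
in the bipartite case is in~\cite{Gauss}. That term only reflects the
cheapest edge at each site, and the matching constraints appear at the next
order.

Multi-index matching is one of many exact cover problems. The cheapest Latin
square, or planar assignment problem~\cite{FS}, is another, and so is the
cheapest block design. In these problems the sites are not exchangeable,
there is no way to add one site at a time, and even the existence of a
solution can be a deep fact. Yet the cavity equations are the same for all of
them.

Here we prove that, for costs of Gumbel type, all these problems have the
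same frozen solution for each $d\ge3$. The only global information needed is
the number of solutions. Starting from this number we cool the system, and
bound the entropy at each temperature by the Bethe entropy of a pure state.
A one-site inequality shows that this never exceeds the positive part of the
RS entropy, however the pure states are organized. An interpolation that
needs no symmetry between sites gives the opposite bound on the free energy.
The original conjecture, for the \emph{sum} of uniform costs, is not settled
here.

Several ingredients have precedents. Gumbel disorder makes a mean-field front
model solvable~\cite{BD}. Following a count while disorder is switched on is
the strategy of~\cite{JKV}. Pinning variables to remove correlations is used
in~\cite{pin}, and our count of replicas is related to the entropy
inequalities of~\cite{BS}. The interpolation method goes back
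to~\cite{interp}.

\paragraph*{Random exact covers ---}
Fix $d\ge3$. A \emph{host} consists of a set $V$ of $dn$ sites, a collection
of $d$-subsets $b$ of $V$ called hyperedges, weights $\lambda_b>0$ with
$\sum_{b\ni v}\lambda_b=1$ for all $v$, and a nonempty family $\F$ of perfect
matchings, usually all of them. It is \emph{regular} if $\lambda_b=1/D$ for
all $b$, so that each site lies in $D$ hyperedges. Limits are taken along a
sequence of hosts with negligible codegrees:
\begin{equation}\label{codeg}
\Delta=\max_{u\ne v}\sum_{b\ni u,v}\lambda_b\to0 .
\end{equation}
This forces $n\to\infty$, and $D\to\infty$ in the regular case. The
\emph{counting condition} is
\begin{equation}\label{count}
W=\sum_{\sigma\in\F}\prod_{b\in\sigma}\lambda_b\ \ge\ e^{-(d-1)n-o(n)} .
\end{equation}
For regular hosts it reads $|\F|\ge((1-o(1))De^{1-d})^n$, which is the
largest possible value to this order~\cite{Luria}. Both conditions hold in
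the following cases.
\begin{itemize}
\item The $d$-index matching problem, with $n=M$, $D=M^{d-1}$ and
$|\F|=M!^{\,d-1}$.
\item Latin squares of order $M$. The sites are the row--column, row--symbol
and column--symbol pairs, so $d=3$, $n=M^2$ and $D=M$. There are at least
$M!^{\,2M}/M^{M^2}$ Latin squares~\cite{vLW}.
\item Steiner systems, which are families of $q$-subsets of an $M$-set
covering every $r$-subset once, with $q>r\ge2$ fixed. Here $d=\binom qr$ and
$D=\binom{M-r}{q-r}$. When $M$ satisfies the divisibility conditions, their
number is $((1+o(1))De^{1-d})^n$~\cite{Keevash}.
\end{itemize}

The hyperedges carry independent costs $c_b$ of one of three kinds.
\begin{itemize}
\item[(G)] Gumbel costs: $c_b=\xi_b$, where
$\Pr(\xi_b>\xi)=\exp(-\lambda_be^\xi)$.
\item[(U)] On a regular host, $c_b=\ln(D\ell_b)$ with $\ell_b$ uniform in
$[0,1]$. One then minimizes the product of uniform costs.
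\item[(N)] On a regular host, $c_b=\alpha_D(G_b+\beta_D)$ with $G_b$ standard
Gaussian. With $\mathsf N$ the normal distribution function,
$\mathsf N(-\beta_D)=1/D$ and $\alpha_D=D\mathsf N'(-\beta_D)$. Both constants
are asymptotic to $\sqrt{2\ln D}$.
\end{itemize}
The energy of $\sigma\in\F$ is $E(\sigma)=\sum_{b\in\sigma}c_b$. We write
$Z=\sum_{\sigma\in\F}e^{-E(\sigma)/T}$, $F(T)=-T\ln Z$, and
$F(0)=E_0=\min_\sigma E(\sigma)$.

\paragraph*{The phase diagram ---}
Let $\gamma$ be Euler's constant and $\psi=\Gamma'/\Gamma$. For $0\le T<1$
put
\begin{gather}
f_{\rm rs}(T)=(d-1)\bigl[1+\ln\Gamma(1+T)\bigr]-\ln\Gamma(1-T)-d\gamma(1-T),\\
A(T)=\psi(1)-\psi(1-T),\qquad B(T)=\psi(1+T)-\psi(1),\qquad
s=-f_{\rm rs}'=A-(d-1)B .
\end{gather}
The function $s$ is strictly convex, with $s(0)=0$, $s'(0)<0$ and
$s(1^-)=\infty$. It therefore has a single zero $T_s$ in $(0,1)$. Set
\begin{equation}
f(T)=f_{\rm rs}(\max\{T,T_s\}),\qquad \epsilon_d=f_{\rm rs}(T_s).
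\end{equation}

\begin{theorem}\label{t1}
Assume \eqref{codeg}. If \eqref{count} holds, then for costs (G), (U) or (N)
and every $0\le T<1$,
\[
F(T)/n\to f(T)\quad\text{in }L^1 .
\]
In particular $E_0/n\to\epsilon_d$. Conversely, if this convergence holds for
costs (G) and all $T<1$, then \eqref{count} holds.
\end{theorem}

Numerically $T_s\simeq0.4375$ and $\epsilon_3\simeq0.325$ for $d=3$, while
$T_s\simeq0.624$ and $\epsilon_4\simeq0.944$ for $d=4$. For example, the
smallest geometric mean of uniform costs over all Latin squares, or all
Steiner triple systems, of order $M$ is asymptotic to
$e^{\epsilon_3}/M\simeq1.38/M$.

To describe the low-lying states, let $S_1,\dots,S_d$ be independent copies of
the positive stable variable $S$ defined by
\begin{equation}\label{stable}
\E e^{-\tau S}=e^{-\kappa\tau^T},\qquad
\kappa^d=\Gamma(1-T)\,\Gamma(1+T)^{1-d}.
\end{equation}

\begin{theorem}\label{t2}
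Assume \eqref{codeg} and \eqref{count}, with costs (G), (U) or (N). The
following hold in probability.
\begin{itemize}
\item[(i)] The empirical law of the costs in the ground state, and in any
matching of energy $E_0+o(n)$, converges weakly to the law with density
\[
\mathcal P(\xi)=e^\xi\,\E\bigl[(1+e^{\xi/T}S_1\cdots S_d)^{-1}\bigr],
\qquad T=T_s .
\]
\item[(ii)] For $T_s<T<1$, the number of matchings of energy at most
$n\epsilon(T)$, where $\epsilon=f_{\rm rs}+Ts$, is $e^{ns(T)+o(n)}$.
\item[(iii)] For every fixed $k$ there are $k$ matchings of energy $E_0+o(n)$,
any two of which share $(1-T_s+o(1))n$ hyperedges.
\end{itemize}
\end{theorem}

One of the two bounds holds for general cost laws. Let $\rho$ and $\nu$ be
measures on $(0,\infty)$ that integrate both $\ln(1+w)$ and $\ln^2(1+w)$. On
each hyperedge $b$ place a Poisson process of weights with intensity
$\lambda_b\rho$. We call its points \emph{atoms}, and treat them as parallel
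copies of $b$. For $0<z\le1$, let $Z_z$ be the sum, over all families of
disjoint atoms, of the product of their weights times a factor $z$ for each
uncovered site.

\begin{theorem}\label{t3}
Assume only \eqref{codeg}. Let $S$ be the sum of a Poisson process of
intensity $\nu$, and let $X,X_1,\dots,X_d$ be independent copies of
$1/(z+S)$. Then ${\rm Var}\ln Z_z=O(n)$ and
\begin{equation}\label{cav}
\limsup\frac{\E\ln Z_z}{n}\le\mathcal G_z=
d\,\E\ln(z+S)-d\int\E\ln(1+uX)\,\nu(du)
+\int\E\ln(1+wX_1\cdots X_d)\,\rho(dw).
\end{equation}
\end{theorem}

Exponential costs of mean $1/\lambda_b$ have a flat density at the origin, as
in~\cite{MMR}. They correspond to the heaviest atoms for $\rho(dw)=T\,dw/w$
on $(0,1]$, so $\liminf\E E_0/n\ge-T\mathcal G_z$ for these costs. When $\nu$
solves the cavity equation, that is, when it is the image of $\rho$ under
multiplication by $X_1\cdots X_{d-1}$, this bound is the RS free energy
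of~\cite{MMR} with chemical potential $-T\ln z$ and no cutoff on the costs.
Its maximum over $T$ as $z\to0$ was evaluated numerically there as $3.126$
for $d=3$ and $7.703$ for $d=4$.

In the proofs, $H$ and $I$ denote entropy and mutual information, at fixed
disorder unless stated otherwise, and $h(p)=-p\ln p-(1-p)\ln(1-p)$. Constants
$C$ may depend on $d$ and $T$, and on $z,\rho,\nu$ in the proof of
Theorem~\ref{t3}. For Poisson processes we use the marking theorem, Mecke's
formula, the derivative formula with respect to the intensity, and the
Poincar\'e inequality~\cite{LP}.

\paragraph*{Stable weights ---}
Assume \eqref{codeg} and \eqref{count}, and fix $0<T<1$. On each $b$ place
atoms $a$ whose costs $\xi_a$ form a Poisson process of intensity
$\lambda_be^\xi d\xi$. We write $b(a)$ for the hyperedge of $a$. The lowest
cost on $b$ is the Gumbel variable $\xi_b$. The weights $w_a=e^{-\xi_a/T}$
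have intensity $\lambda_b\rho$, with $\rho(dw)=Tw^{-1-T}dw$.

A configuration $\sigma$ now chooses a member of $\F$ and one atom on each of
its hyperedges. Let $\tilde Z$ be the partition function, $\sigma_v$ the atom
that covers $v$, and $x_a$ the Gibbs probability that $a\in\sigma$. Put
\[
\Phi(T)=\frac Tn\,\E\ln\tilde Z,\qquad \eta(T)=\frac1n\,\E H(\sigma).
\]
Almost surely $\tilde Z$ is finite for all $T<1$, and $T\ln\tilde Z$ is convex
with derivative $H(\sigma)$. Hence $\Phi$ is convex and $\Phi'=\eta$.

Fix a site $v$ and condition on all atoms that do not contain it. Then
$\tilde Z=\sum_{a\ni v}u_a$ with $u_a=w_aY_{b(a)}$, where the coefficients
$Y_b\ge0$ are fixed by the conditioning. On $b$, the $u_a$ have intensity
$\lambda_bY_b^T\rho$. This gives the basic property of the model.

\medskip\noindent
($\star$) \emph{The nonzero $u_a$ form a Poisson process of intensity
proportional to $\rho$. Their hyperedges $b(a)$ are independent of the $u_a$
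and of each other, with law $\pi_b\propto\lambda_bY_b^T$.}
\medskip

So the marginals $x_a=u_a/\tilde Z$ at $v$ are the normalized jumps of a
$T$-stable subordinator, independently of the conditioning. A size-biased
pick from them has the law ${\rm Beta}(1-T,T)$~\cite{PPY}. Beta integrals then
give
\begin{equation}\label{beta}
\E H(\sigma_v)=A,\qquad \E\sum_{a\ni v}h(x_a)=A+B,\qquad
\E\sum_{a\ni v}x_a^2=1-T,\qquad \E\sum_{a\ni v}x_a^{T'}\le C,
\end{equation}
where $T'=(1+T)/2$. Each atom contains $d$ sites, so Shearer's
inequality~\cite{Shearer} gives
\begin{equation}\label{shearer}
H(\sigma)\le\frac1d\sum_vH(\sigma_v)=-\sum_ax_a\ln x_a,
\qquad\text{hence}\quad\eta\le A .
\end{equation}

The count $W$ provides a boundary condition at $T=1$. The total weight on $b$
is $(\Gamma(1-T)\lambda_b)^{1/T}\Sigma_b$, where
$\E e^{-\tau\Sigma_b}=e^{-\tau^T}$ and $\E\ln\Sigma_b=\gamma(1/T-1)\ge0$. By
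Jensen's inequality,
\[
\Phi(T)-\ln\Gamma(1-T)\ge\frac Tn\ln\sum_{\sigma\in\F}\prod_{b\in\sigma}
\lambda_b^{1/T}.
\]
For a fixed host the right side tends to $n^{-1}\ln W$ as $T\to1$. The left
side has derivative $\eta-A-\gamma$. Therefore
\begin{equation}\label{flow}
\Phi(T)\ge\frac{\ln W}n+\ln\Gamma(1-T)+\gamma(1-T)
+\int_T^1\bigl(A(t)-\eta(t)\bigr)\,dt .
\end{equation}
In particular $\Phi(T)\ge-C$ eventually. This controls the expensive atoms.

\begin{lemma}\label{tail}
For $K\ge1$, $\ \E\sum_{\xi_a>K}x_a\le Cn/K$ and
$\ \E\sum_{\xi_a>K}h(x_a)\le Cn/\sqrt K$.
\end{lemma}

\pf Let $w_a^*=\max\{w_a,e^{-\xi_a/T'}\}$. From
$\ln\tilde Z=H(\sigma)+\sum_ax_a\ln w_a$, \eqref{shearer} and Jensen's
inequality at each site,
\[
\ln\tilde Z+\Bigl(\frac1T-\frac1{T'}\Bigr)\sum_{\xi_a>0}x_a\xi_a
\le\sum_ax_a\ln\frac{w^*_a}{x_a}\le\frac1d\sum_v\ln\sum_{a\ni v}w_a^* .
\]
Each inner sum is at most the sum of two stable variables with fixed laws. So
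$\E\sum_{\xi_a>0}x_a\xi_a\le Cn$, which gives the first bound. The second
follows from $h(x)\le C\sqrt{x\cdot x^{T'}}$, the Cauchy--Schwarz inequality
and \eqref{beta}. \eop

\paragraph*{The entropy of a pure state ---}
We will use twice a sampling estimate. Let $J$ contain each site
independently with probability $\delta$, and let $0\le y_b\le1$ be fixed. Then
\begin{equation}\label{sample}
\sum_{b\ni v}\lambda_by_b\,\delta^{1-d}\,\one\{b\setminus v\subset J\}
\quad\text{has mean}\ \sum_{b\ni v}\lambda_by_b
\ \text{and variance at most}\ d\,\delta^{2-2d}\Delta ,
\end{equation}
because two terms are independent unless their hyperedges meet outside $v$.

Fix $0<t<1$. Let $U$ contain each site independently with probability $t$,
independently of the atoms. Let $\omega=(\sigma_u)_{u\in U}$, and let $p_a$ be
the Gibbs probability that $a\in\sigma$ given $\omega$. The conditional
measure plays the role of a pure state. Its Bethe entropy is
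$\sum_a\varphi(p_a)$, where
\[
\varphi(p)=-p\ln p+(d-1)(1-p)\ln(1-p)=-d\,p\ln p-(d-1)h(p).
\]

\begin{lemma}\label{bethe}
$\E H(\sigma)\le tdAn+\E\sum_a\varphi(p_a)+o(n)$.
\end{lemma}

\pf By \eqref{beta}, $\E H(\omega)\le tdAn$. It remains to bound
$H(\sigma|\omega)$.

We first show that the sites of a typical hyperedge decorrelate. Draw
$b\ni v$ with probability $\lambda_b$. The density of the law of
$U\cup(b\setminus v)$ with respect to that of $U$ is the sum in
\eqref{sample}, with $J=U$ and $y_b=1$. These two laws are thus at total
variation distance $o(1)$, uniformly in $v$. The function
$U\mapsto\E H(\sigma_v|\sigma_U)$ takes values in $[0,A]$, so
\[
\sum_{b\ni v}\lambda_b\,\E I(\sigma_v;\sigma_{b\setminus v}\,|\,\omega)=o(1).
\]
Let $\delta_b$ be the total variation distance, given $\omega$, between the
law of $(\sigma_v)_{v\in b}$ and the product of its marginals. The chain rule
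and Pinsker's inequality give $\sum_b\lambda_b\E\delta_b=o(n)$. Note that
$\sum_b\lambda_b=n$.

Next we count replicas. Fix $K\ge1$ and $k\ge2$. Let $\mathcal A$ be the set
of atoms of cost at most $K$, so that $\E|\mathcal A|=e^Kn$. A $k$-tuple
$\tau$ of partial matchings in $\mathcal A$ is described by the sets
$I_a\subset\{1,\dots,k\}$ of replicas that use $a$. Let $\Pi_v$ be the family
of the nonempty $I_a$ with $a\ni v$. Its members are disjoint. If such a
family $\Pi$ has $j$ members of sizes $k_1,\dots,k_j$, and
$k_0=k-k_1-\dots-k_j$, put
\[
m_1(\Pi)=(2k)^{-j-1}\,\frac{k_0!\,k_1!\cdots k_j!}{k!}.
\]
There are at most $k^j$ lists of $j$ sizes, so $\sum_\Pi m_1(\Pi)\le1$. Put
also
\[
m_2(I)=k^{-d-1}\binom k{|I|}^{d-1},\qquad
R=e^K\sum_b\lambda_b\sum_{I\in\bigcap_{v\in b}\Pi_v}m_2(I),\qquad
m(\tau)=e^{-R}\prod_vm_1(\Pi_v)\prod_{a:\,I_a\ne\emptyset}m_2(I_a).
\]
For prescribed families $(\Pi_v)$, the sum over $\tau$ of the last product is
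at most
\[
\prod_{a\in\mathcal A}\Bigl(1+\sum_{I\in\bigcap_{v\in b(a)}\Pi_v}m_2(I)\Bigr),
\]
and the Poisson expectation of this quantity is $e^R$. Hence
$\E\sum_\tau m(\tau)\le1$.

Now let $\tau$ consist of $k$ independent samples of $\sigma\cap\mathcal A$
given $\omega$. Positivity of relative entropy gives
\begin{equation}\label{code}
k\,\E H(\sigma\cap\mathcal A\,|\,\omega)
\le-\E\ln m(\tau)+\E\ln\sum_{\tau'}m(\tau')\le-\E\ln m(\tau).
\end{equation}
We estimate the three factors of $m$.

First, $\Pi_v$ has at most $k$ members and the replicas are exchangeable, so
$\Pr(I\in\Pi_v|\omega)\le k/\binom k{|I|}$. If the sites of $b$ were
independent, the inner sum in $R$ would have mean at most
$k^{-1}\sum_{I\ne\emptyset}\binom k{|I|}^{-1}=1$. Their dependence adds at
most $k\delta_b\sum_Im_2(I)$. Thus $\E R\le e^Kn+o(n)$.

Second, the logarithm of a multinomial coefficient is at most $k$ times the
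empirical entropy. By concavity of entropy,
\[
-\E\ln m_1(\Pi_v)\le k\,\E H(\sigma_v|\omega)+(1+e^K)\ln2k .
\]

Third, given its size, $I_a$ is uniform. So given the disorder and $\omega$,
the mean of $\ln\binom k{|I_a|}$ equals
$H(I_a)-H(|I_a|)\ge kh(p_a)-\ln(k+1)$.

Inserting these bounds in \eqref{code} yields
\[
\E H(\sigma\cap\mathcal A\,|\,\omega)\le\sum_v\E H(\sigma_v|\omega)
-(d-1)\,\E\sum_{a\in\mathcal A}h(p_a)+Ce^Kn\,\frac{\ln k}k+o(n).
\]
By Lemma~\ref{tail} and the concavity of $h$, restoring the atoms outside
$\mathcal A$ changes each side by at most $Cn/\sqrt K$. Finally
$\sum_v\E H(\sigma_v|\omega)=-d\,\E\sum_ap_a\ln p_a$. Let $k\to\infty$ and
then $K\to\infty$. \eop

\paragraph*{A one-site inequality ---}
Conditioning on a pure state multiplies the weights at a site by unknown
factors. The next lemma bounds the Bethe entropy whatever their law is.

\begin{lemma}\label{site}
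Let $(x_a)$ be the normalized jumps of a $T$-stable subordinator. Independently,
let $\theta_a$ be i.i.d.\ copies of a bounded variable $\theta\ge0$ with
$\E\theta>0$. Put $\Theta=\sum_ax_a\theta_a$. There is a number
$\bar\theta\in(0,\E\theta]$ such that
\begin{equation}\label{siteineq}
\Psi(\theta):=\E\Bigl[\Theta\sum_a\varphi\bigl(x_a\theta_a/\Theta\bigr)\Bigr]
\le\bar\theta\,s(T),\qquad
\E|\theta-\bar\theta|\le C\sqrt{\E\theta\,(\E\theta-\bar\theta)} .
\end{equation}
\end{lemma}

\pf Write $x_a=u_a/\Sigma$, where $\Sigma=\sum_au_a$ and
$\E e^{-\tau\Sigma}=e^{-\tau^T}$. Let $u_a'=u_a\theta_a$,
$\Sigma'=\sum_au_a'$ and $p_a=u_a'/\Sigma'$, so that $\Theta=\Sigma'/\Sigma$.
Then
\[
\E e^{-\tau\Sigma-\tau r\Sigma'}=e^{-\tau^Ty(r)},\qquad
y(r)=\E(1+r\theta)^T .
\]
The identity
$u\ln u=\int_0^\infty[e^{-\zeta u}-1+u(1-e^{-\zeta})]\,\zeta^{-2}d\zeta$ gives
\begin{align*}
-\Sigma'\sum_ap_a\ln p_a&=\int_0^\infty\Bigl[\sum_a(1-e^{-\zeta u_a'})
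-(1-e^{-\zeta\Sigma'})\Bigr]\frac{d\zeta}{\zeta^2},\\
\Sigma'\sum_ah(p_a)&=\int_0^\infty\sum_a(1-e^{-\zeta u_a'})
(1-e^{-\zeta(\Sigma'-u_a')})\,\frac{d\zeta}{\zeta^2}.
\end{align*}
Both integrands are nonnegative. Multiply by
$1/\Sigma=\int_0^\infty e^{-\tau\Sigma}d\tau$ and set $\zeta=\tau r$. With
$L=\tau^T(y(r)-1)$, Mecke's formula turns the two integrands into
$e^{-\tau^T}(L-1+e^{-L})$ and $e^{-\tau^T}L(1-e^{-L})$, integrated against
$d\tau\,dr/(\tau r^2)$. The integrals over $\tau$ equal $(y-1-\ln y)/T$ and
$(y-1)^2/(Ty)$. Hence
\begin{equation}
\Psi(\theta)=\frac1T\int_0^\infty\mathcal K(y(r))\,\frac{dr}{r^2},\qquad
\mathcal K(y)=d(y-1-\ln y)-(d-1)\frac{(y-1)^2}y .
\end{equation}
Since $\mathcal K'(y)=(y-1)(y-d+1)/y^2$, the function $\mathcal K$ decreases on
$[1,d-1]$ and increases on $[d-1,\infty)$.

Define $r_*$ and $\bar\theta$ by $y(r_*)=d-1=(1+r_*\bar\theta)^T$, and let
$\bar y(r)=(1+r\bar\theta)^T$. Jensen's inequality gives
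$\bar\theta\le\E\theta$. By the reverse Minkowski inequality $y^{1/T}$ is
concave. It agrees with the linear function $\bar y^{1/T}$ at $0$ and at
$r_*$. Therefore
\[
\bar y\le y\le d-1\quad\text{on }[0,r_*],\qquad
d-1\le y\le\bar y\quad\text{on }[r_*,\infty).
\]
In both ranges $\mathcal K(y)\le\mathcal K(\bar y)$. So $\Psi(\theta)$ is at
most its value for the constant $\bar\theta$, which is $\bar\theta s(T)$ by
\eqref{beta}.

For the second inequality let $\theta'=\theta/\bar\theta$ and
$r_0=(d-1)^{1/T}-1$, so that $\E(1+r_0\theta')^T=(1+r_0)^T$. The gap between
$(1+r_0\theta')^T$ and its tangent at $\theta'=1$ is nonnegative and has mean
$C(\E\theta'-1)$. For $\theta'\le1$ it is at least $(1-\theta')^2/C$. Thus
$\E(1-\theta')_+\le C\sqrt{\E\theta'-1}$. We conclude with
$\E|\theta'-1|=\E\theta'-1+2\E(1-\theta')_+$. \eop

To apply the lemma, fix $U$ and $v$ and condition as in ($\star$). If an atom
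of $\omega$ covers $v$, then every $p_a$ at $v$ is $0$ or $1$, and
$\varphi(p_a)=0$. For any other possible value $\omega$, let
$\theta_\omega(b)$ be its Gibbs probability given that $\sigma_v$ lies on $b$.
These numbers do not depend on the atoms at $v$, and
$\sum_\omega\theta_\omega(b)\le1$. The value $\omega$ has probability
$\Theta=\sum_{a\ni v}x_a\theta_\omega(b(a))$, and given it,
$p_a=x_a\theta_\omega(b(a))/\Theta$. By ($\star$), Lemma~\ref{site} applies to
each $\omega$ separately, with $b$ drawn from $\pi$. Set $\bar\theta_\omega=0$
if $\theta_\omega$ vanishes. Together with Lemma~\ref{bethe} we get
\begin{equation}\label{key}
\eta(T)\le tdA+s(T)\,\frac1{|V|}\sum_v\E\sum_\omega\bar\theta_\omega+o(1),
\qquad 0\le\sum_\omega\bar\theta_\omega\le1 .
\end{equation}
Letting $t\to0$ gives $\limsup\eta(T)\le\max\{s(T),0\}$. In particular the
entropy density vanishes for $T\le T_s$.

The integrand in \eqref{flow} is nonnegative, so Fatou's lemma applies. Using
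\eqref{count} and $\int_T^1B=\gamma(1-T)-\ln\Gamma(1+T)$, we obtain
\begin{equation}\label{lower}
\liminf\Phi(T)\ge-f(T),\qquad 0<T<1 .
\end{equation}

\paragraph*{The cavity bound ---}
We now prove Theorem~\ref{t3}. Adding an atom of weight $w$ increases
$\ln Z_z$ by at most $\ln(1+wz^{-d})$. The Poincar\'e inequality then gives
the variance bound. The same estimate justifies the differentiations below.

We need a concavity property. Let $S'$ be the sum of a Poisson process of
another intensity $\nu'$. Write $\E e^{-\tau S}=e^{-l(\tau)}$, where
$l(\tau)=\int(1-e^{-\tau u})\nu(du)$, and define $l'$ likewise for $S'$. From
$e^{-l}-e^{-l'}\le e^{-l}(l'-l)$,
\begin{equation}\label{concave}
\E\ln(z+S')-\E\ln(z+S)=\int_0^\infty e^{-\tau z}(e^{-l}-e^{-l'})\frac{d\tau}\tau
\le\int\E\ln(1+uX)\,(\nu'-\nu)(du).
\end{equation}

In the interpolation, sites are inserted while independent fields $X$ are
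withdrawn. Let $\rho_j$ be the image of $\rho$ under multiplication by
$X_1\cdots X_j$, and $L_j(y)=\int\ln(1+wy)\rho_j(dw)$. At time $t\in[0,1]$,
let $U$ contain each site independently with probability $t$. For every $b$
and every nonempty $g\subset b$, place on $g$ atoms of intensity
$\lambda_b(1-t)^j\rho_j$, where $j=d-|g|$. Let $Z(U)$ be the partition
function of the atoms contained in $U$, with a factor $z$ for each uncovered
site of $U$. Let $\Lambda\subset U$ be the uncovered set in a Gibbs sample, and
$Y_g=z^{-|g|}\Pr(g\subset\Lambda)$. Then $Y_g=Z(U\setminus g)/Z(U)$ if
$g\subset U$, and $Y_g=0$ otherwise. Define
\[
\Xi(t)=\E\ln Z(U)+n(1-t)^dL_d(1),\qquad
Q_v=\sum_{b\ni v}\lambda_b\sum_{g\subset b\setminus v}
(1-t)^{d-1-|g|}L_{d-|g|}(Y_g).
\]
We have $\Xi(0)=nL_d(1)$, $\Xi(1)=\E\ln Z_z$ and $0\le Q_v\le C$.

The change of the intensities contributes $-\sum_v\E Q_v$ to $\Xi'(t)$, where
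the terms $g=\emptyset$ come from the explicit part of $\Xi$. The change of
the law of $U$ contributes
$\sum_v\E[\ln(Z(U\cup v)/Z(U))\,|\,v\notin U]$. Given $U$ and the atoms that
avoid $v$, this ratio has the form $z+S'$, where $S'$ sums $wY_g$ over the
atoms on the sets $g\cup v$. The intensity $\nu'$ of these terms satisfies
$\int\E\ln(1+uX)\nu'(du)=Q_v$. By \eqref{concave},
\[
\Xi'(t)\le dn\Bigl[\E\ln(z+S)-\int\E\ln(1+uX)\,\nu(du)\Bigr]
+\sum_v\bigl(\E[Q_v|v\notin U]-\E Q_v\bigr).
\]
By dominated convergence, \eqref{cav} follows once we show, for fixed $0<t<1$,
that
\begin{equation}\label{cov}
\sum_v\bigl|{\rm Cov}(Q_v,\one\{v\in U\})\bigr|=o(n).
\end{equation}

No symmetry is available to prove \eqref{cov}. We show instead that the whole
vector $(Q_v)$ is nearly determined by $o(n)$ bits. Take $k$ independent Gibbs
samples $\Lambda^1,\dots,\Lambda^k$, and an independent random set $J$ of
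density $\delta$. Let $\Omega=(J,\Lambda^1\cap J,\dots,\Lambda^k\cap J)$.
Modify $Q_v$ in three steps: replace each $\Pr(g\subset\Lambda)$ by its
frequency in the $k$ samples, multiply the term $b$ by
$\delta^{1-d}\one\{b\setminus v\subset J\}$, and truncate the result to
$[0,C]$. The outcome $\hat Q_v$ is a function of $\Omega$. By the uniform
continuity of $L_j$ on $[0,z^{-d}]$ and by \eqref{sample},
\[
\E|Q_v-\hat Q_v|\le\varepsilon_k+C\delta^{1-d}\sqrt\Delta ,
\]
where $\varepsilon_k\to0$ as $k\to\infty$, uniformly in the host. Now compute
mutual information with respect to all the randomness. The indicators
$\one\{v\in U\}$ are independent of each other and of $J$, so
\[
\sum_vI(\one\{v\in U\};\Omega)\le I(U;\Omega)\le H(\Omega|J)\le k\delta|V|\ln2 .
\]
By Pinsker's inequality, the left side of \eqref{cov} is at most
$Cn(\sqrt{k\delta}+\varepsilon_k+\delta^{1-d}\sqrt\Delta)$. Let
$\Delta\to0$, then $\delta\to0$, then $k\to\infty$. This proves
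Theorem~\ref{t3}. \eop

\paragraph*{Thermodynamics ---}
We now prove Theorem~\ref{t1}. Take $\rho(dw)=Tw^{-1-T}dw$ and
$\nu=\kappa\rho/\Gamma(1-T)$, so that $S$ has the law \eqref{stable}. Then
\[
T\,\E\ln S=\ln\kappa+\gamma(1-T),\qquad
\E S^{-T}=\frac1{\kappa\Gamma(1+T)},\qquad
T\!\int\ln(1+wy)\,\rho(dw)=\Gamma(1+T)\Gamma(1-T)\,y^T .
\]
As $z\to0$, both integrals in \eqref{cav} tend monotonically to $1/T$, and
$T\mathcal G_z\to-f_{\rm rs}(T)$. Put $z=e^{-\mu/T}$, so that an uncovered site
costs $\mu$. At fixed $\mu$, $T\ln Z_z$ increases with $T$, so the bound at
$T_s$ also applies below $T_s$. Thus
\begin{equation}\label{upper}
\limsup\frac Tn\,\E\ln Z_z\le-f(T)+\varepsilon(\mu),\qquad
\varepsilon(\mu)\to0\ \text{ as }\mu\to\infty .
\end{equation}
Since $\tilde Z\le Z_z$, \eqref{lower} and \eqref{upper} give $\Phi\to-f$. By
convexity, $\eta\to\max\{s,0\}$.

We can also sharpen Lemma~\ref{tail}. Delete from a Gibbs sample its atoms of
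cost above $K$, and use the result in the variational principle for $Z_z$.
This gives
$T\,\E\ln Z_z\ge n\Phi-Cn/\sqrt K+\E\sum_{\xi_a>K}x_a(\xi_a-d\mu)$. Use
\eqref{upper} and Lemma~\ref{tail}, and let $K\to\infty$ and then
$\mu\to\infty$. We get
\begin{equation}\label{ui}
\lim_{K\to\infty}\limsup\frac1n\,\E\sum_{\xi_a>K}x_a\xi_a=0 .
\end{equation}

It remains to return to one cost per hyperedge. On a regular host, couple the
three models by $\ell_b=\mathsf N(G_b)=1-\exp(-e^{\xi_b}/D)$. Then
$\ln(D\ell_b)\le\xi_b$, and the difference tends to zero uniformly when
$\xi_b$ is bounded above. For (N), the bounds $-1\le(\ln\mathsf N)''\le0$ give
\begin{equation}\label{gauss}
0\le c_b-\ln(D\ell_b)\le c_b^2/(2\alpha_D^2).
\end{equation}
For large $D$ we also have $c_b\le8\max\{\xi_b,0\}$ unless $G_b>2\beta_D$.
Indeed, for $-\beta_D\le G_b\le0$ the inequality $(\ln\mathsf N)'(x)\ge-x$
gives $\ln(D\ell_b)\ge\beta_D(G_b+\beta_D)/2$, while for $G_b\ge0$ we have
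$\ln(D\ell_b)\ge\ln(D/2)$. The hyperedges with $G_b>2\beta_D$ have total mean
cost $nD^{-3+o(1)}$. In all three models, $c_b$ is thus an increasing function
of $\xi_b$ that tends to the identity locally uniformly.

Let $\bar\sigma\in\F$ be the set of hyperedges used by a Gibbs sample $\sigma$
of the model with atoms. Then
\begin{equation}\label{proj}
\E H(\bar\sigma)\ge\E H(\sigma)-o(n),\qquad
\E E(\bar\sigma)\le\E\sum_ax_a\xi_a+o(n)=n(T\eta-\Phi)+o(n).
\end{equation}
For the first bound, $\sigma$ is determined by $\bar\sigma$ and by its use of
the atoms that are not the cheapest on their hyperedge. The mean number of
such atoms with cost at most $K$ is at most $e^{2K}\Delta n$, and
Lemma~\ref{tail} handles the others. The second bound is immediate for (G) and
(U). For (N), the range $|\xi_b|\le K$ is handled by uniform convergence, and
the range $\xi_b>K$ by $c_b\le8\xi_b$ and \eqref{ui}. When $\xi_b<-K$ we have
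$c_b\le0$, and the sum of $|\xi_b|$ over all such hyperedges has mean at most
$(1+K)e^{-K}n$.

By \eqref{proj} and the variational principle, $\limsup\E F(T)/n\le f(T)$ for
$0<T<1$. At $T=T_s$, where $\eta\to0$, \eqref{proj} also gives
$\limsup\E E_0/n\le\epsilon_d$.

In the other direction, $Z\le Z_z$ for (G). For (U) we have
$1/(D\ell_b)\le e^{-\xi_b}+1/D$, so that for any $\delta>0$
\[
e^{-c_b/T}\le(1+\delta)e^{-\xi_b/T}+C_\delta D^{-1/T}.
\]
Expand $Z$ accordingly. The hyperedges that use the second term and cover a
given set of $dj$ sites contribute at most $(C_\delta D^{1-1/T})^j\le z^{dj}$
for large $D$. Hence $Z\le(1+\delta)^nZ_z$. By \eqref{gauss} the same holds for
(N). With \eqref{upper} and the variance bound, this shows that
$\E(f(T)-F(T)/n)_+\to0$. It extends to $T=0$ because $E_0\ge F(T_s)$. Together
with the bounds on the mean, this proves convergence in $L^1$.

For the converse, let $R=1/(1-T)$ and write $w=\min\{w,R\}\max\{1,w/R\}$. We
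have $\int\min\{w,R\}\rho(dw)=R^{2-T}$ and
$\int\ln\max\{1,w/R\}\rho(dw)=R^{-T}/T$. Apply Jensen's inequality to the first
factors, and bound the second factors by their product over all atoms. This
gives, without using \eqref{count},
\[
-\frac{\E F(T)}n\le\Phi(T)\le\frac{T\ln W}n-\ln(1-T)+(1-T)^T .
\]
As $T\to1$ we have $-f(T)=-\ln(1-T)-(d-1)+o(1)$, so \eqref{count} follows.
Theorem~\ref{t1} is proved. \eop

\paragraph*{Low-lying states and overlaps ---}
We prove the three parts of Theorem~\ref{t2} in turn.

(i) Take $T=T_s$ and a continuous function $\chi$ with compact support. Change
the cost of each atom from $\xi$ to $\xi+\delta\chi(\xi)$, and keep the same
$\nu$ in Theorem~\ref{t3}. Only the last term of \eqref{cav} changes, and
\[
-T\lim_{z\to0}\mathcal G_z=\epsilon_d+\delta\int\chi\,\mathcal P+O(\delta^2).
\]
Let $\sigma$ have energy $E_0+o(n)$. Delete its hyperedges with $\xi_b>K$,
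where $K$ exceeds both $d\mu+1$ and the support of $\chi$. Each deletion lowers
the energy, even after the uncovered sites are paid for. On the remaining
hyperedges $\xi_b\le c_b+o(1)$, and $\chi(\xi_b)-\chi(c_b)\to0$ uniformly in
$b$. The resulting partial matching is one term of the perturbed $Z_z$. Taking
$\mu$ large, we get with probability tending to one
\[
\epsilon_d+\frac\delta n\sum_{b\in\sigma}\chi(c_b)\ \ge\
\epsilon_d+\delta\int\chi\,\mathcal P-O(\delta^2).
\]
Small $\delta$ of both signs gives
$n^{-1}\sum_{b\in\sigma}\chi(c_b)\to\int\chi\mathcal P$. No mass escapes,
because $\int\mathcal P=\Gamma(1+T)\Gamma(1-T)(\E S^{-T})^d=1$.

(ii) The number in question is at most $Ze^{n\epsilon(T)/T}=e^{ns(T)+o(n)}$.
For $T_s<T_1<T$, apply Theorem~\ref{t1} at temperatures near $T_1$ together
with Markov's inequality. This shows that the Gibbs measure at $T_1$
concentrates on energies $n\epsilon(T_1)+o(n)$. So there are at least
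$e^{ns(T_1)-o(n)}$ matchings with such energies. They are all counted, since
$\epsilon'=Ts'>0$ above $T_s$. Let $T_1\to T$.

(iii) Fix $T>T_s$ in the model with atoms. Let $\sigma,\sigma'$ be independent
Gibbs samples, with overlap
\[
q=\frac{|\sigma\cap\sigma'|}n=\frac1{|V|}\sum_v\one\{\sigma_v=\sigma'_v\}.
\]
By \eqref{beta}, $\E q=1-T$. We show that ${\rm Var}\,q\to0$.

Since $\eta\to s(T)>0$, inequality \eqref{key} is nearly an equality. The
average over $v$ of $\E(1-\sum_\omega\bar\theta_\omega)$ is at most $Ct+o(1)$.
The second part of \eqref{siteineq} and the Cauchy--Schwarz inequality give
\begin{equation}\label{flat}
\frac1{|V|}\sum_v\E\sum_\omega\sum_b\pi_b\,
|\theta_\omega(b)-\bar\theta_\omega|\le C\sqrt t+o(1).
\end{equation}
For $b\ni v$ and $u\notin b$, let $\mu_{b,u}$ be the law of $\sigma_u$ given
that $\sigma_v$ lies on $b$. Put $\mu_{b,u}=0$ if $u\in b$. Define
\[
\bar\mu_{uv}=\sum_b\pi_b\,\mu_{b,u},\qquad
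\mathcal D_{uv}=\sum_{b,b'}\pi_b\pi_{b'}\,\|\mu_{b,u}-\mu_{b',u}\|_1 .
\]
These depend neither on $U$ nor on the atoms at $v$. A given $b$ misses $U$
with probability at least $1-dt$. In that case $\mu_{b,u}$ is a marginal of the
probability vector $(\theta_\omega(b))_\omega$, for every $u\in U$. So by
\eqref{flat} the average over $v$ of $\E\max_{u\in U}\mathcal D_{uv}$ is at
most $C\sqrt t+o(1)$. With probability tending to one, $U$ meets any set of
positive density chosen independently of it. Letting $t\to0$, we conclude that
$\E\mathcal D_{uv}\to0$ on average over $u$ and $v$.

By ($\star$), for most pairs $u,v$ the joint Gibbs law of $(\sigma_v,\sigma_u)$
is therefore within mean distance $o(1)$ of
$(x_a)_{a\ni v}\otimes\bar\mu_{uv}$. Moreover $\sum_{a\ni v}x_a^2$ is
independent of $\bar\mu_{uv}$. For these pairs, \eqref{beta} at $v$ and then at
$u$ gives
\[
\Pr(\sigma_v=\sigma_v',\ \sigma_u=\sigma_u')
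=(1-T)\,\E\|\bar\mu_{uv}\|_2^2+o(1)=(1-T)^2+o(1).
\]
Hence $q\to1-T$ in probability.

Now take $k$ independent samples and project them to $\F$. As in the proof of
\eqref{proj}, they use only $o(n)$ atoms that are not the cheapest on their
hyperedge, so the overlaps change by $o(1)$. Their energies are at least $E_0$
and have mean at most $n\epsilon(T)+o(n)$. Since $\epsilon(T)\to\epsilon_d$ as
$T\downarrow T_s$, it suffices to let $T$ decrease to $T_s$ slowly enough along
the sequence. \eop

\paragraph*{Discussion ---}
For Gumbel, Gaussian and logarithmic costs, the frozen solution is exact for
every $d\ge3$. Under \eqref{codeg} and \eqref{count} it does not depend on the
exact cover problem. The arithmetic obstructions and the absorption arguments
needed to build designs enter only through the count \eqref{count}.

The cost law matters through property ($\star$): the weight of an atom reveals
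nothing about which hyperedge carries it. This makes the factors $\theta_a$ of
Lemma~\ref{site} independent of the marginals $x_a$. For sums of uniform costs
they are correlated with them. There our method gives only the lower bound of
Theorem~\ref{t3}, and not the matching upper bound. We have also not shown that
the lowest few configurations themselves have overlap $1-T_s$, only that nearly
optimal configurations with this overlap exist. Such a statement needs more
than \eqref{codeg} and \eqref{count}, since both conditions are preserved by
disjoint unions of hosts.

\end{document}
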